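# Variance estimation under boundedness for every noise distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

With bounded means and one observation per mean, the variance of Gaussian noise can be estimated only at the rate $(\log\log n/\log n)^2$ in square error. This article determines exactly which noise distributions suffer from this barrier. Every distribution on the line falls into one of three classes. For bounded noise, consistent estimation is impossible once the bound on the means is large. For noise which is Gaussian up to a bounded factor, in a sense made precise, the minimax rate is then $(\log\log n/\log n)^2$. For every other noise, the risk decays faster than any power of $1/\log n$. No moment or smoothness assumption is made, and one estimator without tuning parameters attains all of these upper bounds. Broad parts of the third class have rate $1/n$ or $n^{-1+o(1)}$, although a polynomial rate does not hold throughout it.

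## 1 Introduction

Consider the sequence model
$$X_i=\mu_i+\sigma\xi_i,\qquad \xi_i\overset{iid}{\sim}F,\qquad 1\le i\le n, \tag{1}$$
where $F$ is known while $\mu\in\mathbb R^n$ and $\sigma>0$ are not. We call $\sigma^2$ the variance even when $F$ has no moments. Fix $L>1$ and define
$$\Theta(B)=\{(\mu,\sigma):\|\mu\|_\infty\le B,\ L^{-1}\le\sigma\le L\},\qquad R_n=\inf_{\hat\sigma}\sup_{\Theta(B)}E|\hat\sigma^2-\sigma^2|^2 .$$

Empirical Bayes rules, tests and confidence intervals in (1) all require $\sigma$. Kotekal [8] proved that the minimax rate for Gaussian $F$ is $(\log\log n/\log n)^2$. He also showed that consistency is impossible if $F$ is only known to be subgaussian. The shape of the noise must therefore be used, and it is natural to ask how much it can deliver. Is the logarithmic rate the price of having $n$ unknown means, or is it a peculiarity of the Gaussian distribution? This article shows it is the latter.

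### 1.1 Related work

Scale estimation in convolution models has mostly produced slow rates. Matias [13] treated Gaussian noise. Butucea and Matias [2] obtained sharp logarithmic rates for supersmooth noise, assuming a lower bound on the Fourier transform of the prior. Ishwaran [7] showed that the parametric rate fails for certain sums of exponential variables when only the tails of the prior are constrained. Wu and Yang [16] obtained polynomial rates for Gaussian noise and priors with a fixed number of atoms.

Two recent articles allow general noise. González Cázares and Jaramillo [6] estimate the scale when the signal is weakly sparse. Bariletto, Le, Rinaldo and Ho [1] study compactly supported priors with an unknown common scale. Their general theory assumes a kernel-dependent inequality which bounds the difference of two scales by the distance between the mixtures. Section 2 proves inequalities of this kind for every univariate kernel with unbounded support.

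Several tools are borrowed. Minimum distance estimation of mixtures goes back to Deely and Kruse [3]. Complex zeros were used for identification in deconvolution by Gassiat, Le Corff and Lehéricy [5]. Our lower bounds use moment matching, as do [8, 16]. Proposition 3 is a form of the Marcinkiewicz–Ostrovskii theorem [10]. The reflection argument used there and in Proposition 1 comes from Michelen and Sahasrabudhe [14] and Eremenko and Fryntov [4].

### 1.2 Main contribution

Write $M_Q(z)=\int e^{zu}Q(du)$ and $M=M_F$. An entire function has *exponential type* if it is bounded by $Ce^{C|z|}$. Appendix C collects the remaining notation.

**Definition 1.** The distribution $F$ has *Gaussian type* if $M$ is entire and
$$M(z)=e^{az^2/2}\psi(z),$$
where $a>0$, $\psi$ has exponential type, and $M_P/\psi$ is entire for some compactly supported distribution $P$.

**Theorem 1.** *Let $F$ be any probability distribution on $\mathbb R$. There is $B_0=B_0(F,L)$ such that the following holds.*

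*(a) If $F$ has bounded support, then $R_n\asymp1$ for $B\ge B_0$.*

*(b) If $F$ has Gaussian type, then $R_n\lesssim(\log\log n/\log n)^2$ for every $B$, and $R_n\asymp(\log\log n/\log n)^2$ for $B\ge B_0$.*

*(c) In every other case, $R_n=O((\log n)^{-A})$ for every $A>0$ and every $B$.*

Thus the Gaussian is least favorable among all noises with unbounded support, and only the Gaussian type shares its rate. For most familiar noises in class (c), much more is true.

**Theorem 2.** *Let $F$ be in class (c) and let $B>0$.*

*(i) Suppose $E\exp(A|\xi|\log(1+|\xi|))<\infty$ for every $A$, as holds for subgaussian noise. Then $R_n\lesssim n^{-c}$ for some $c>0$. If moreover the zeros of $M$ have bounded multiplicities, then $R_n\lesssim1/n$.*

*(ii) Suppose some exponential moment of $F$ is infinite. Suppose also that the characteristic function is analytic on an interval $(0,t_0)$ and continues analytically along every path avoiding some closed discrete subset of $\mathbb C$. Then $R_n\le n^{-1+o(1)}$.*

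*(iii) If $F=N(0,1)*\mathrm{Poisson}(1)$, then $\log(1/R_n)\asymp\log n/\log\log n$.*

**Remark 1.** Suppose $\xi+U\overset d=\sqrt a\,Z+V$, with independent summands, $Z$ standard normal, $a>0$ and $U,V$ bounded. Then $F$ has Gaussian type, with $\psi=M_V/M_U$. In the other direction, Gaussian type forces
$$\log M(t)=at^2/2+O(|t|),\qquad \log|M(it)|\le-at^2/2+O(|t|)\qquad(t\to\pm\infty),$$
with the same $a$.

These conditions fail for finite normal mixtures with unequal variances, for skew-normal and half-normal noise, and for densities proportional to $e^{-|x|^p}$ with rational $p>1$, $p\ne2$. In each example $M$ solves a linear differential equation with polynomial coefficients, so its zeros have bounded multiplicities and $R_n\lesssim1/n$. In particular, an arbitrarily small fixed contamination of $N(0,1)$ by $N(0,2)$ makes the rate parametric. Part (ii) covers Student, non-Gaussian stable, Laplace, logistic, gamma and Gumbel noise, as well as their convolutions with a Gaussian.

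**Remark 2.** The condition $B\ge B_0$ in (b) is needed. If $F=N(0,1)*\mathrm{Uniform}[-A,A]$ with $A>BL$, no distribution on $[-BL,BL]$ has a transform vanishing at all the points $i\pi j/A$, $j\ne0$. Proposition 2 and the estimator of Section 4 then give $R_n\lesssim 1/n$.

The lower bound on $\sigma$, which [8] does not impose, is needed for fast rates. Without it, truncating the construction for (a) gives risk at least of order $T_n^{-4}$ whenever $T_n\to\infty$ and $P(|\xi|>T_n)\le1/(4n)$.

**Remark 3.** The exact rate is not determined for every member of class (c), and the constants are not uniform in $F$. Theorem 2(iii) shows that (c) cannot be improved to a polynomial rate. It also shows that "every $A$" in Theorem 2(i) cannot be replaced by "some $A$".

## 2 A minimum distance estimator

### 2.1 A brief review of analytic functions

Write $\|f\|_r=\max_{|z|\le r}|f(z)|$. We use the following classical facts.

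**(F1)** (Lindelöf; [9, Ch. I].) An entire quotient of functions of exponential type has exponential type. So does $\prod_j(1-z/z_j)e^{z/z_j}$, provided $\#\{|z_j|\le r\}=O(r)$ and $\sum_{|z_j|\le r}1/z_j=O(1)$.

**(F2)** (Cartan; [9, Ch. I].) If $f(0)=1$ and $|f(z)|\le Ce^{C|z|}$, then for each $r\ge1$ we have $|f|\ge e^{-C'r}$ on some circle $|z|=r'\in[r/2,r]$. Here $C'$ depends only on $C$.

**(F3)** (Lévy–Raikov; [12, §7.1].) If $M$ agrees on an imaginary segment around $0$ with a function holomorphic near the whole real axis, then all exponential moments of $F$ are finite.

**(F4)** (Two constants; [15].) If $f$ is holomorphic on a domain, $|f|\le\beta$ there, and $|f|\le\alpha\le\beta$ on a segment $I$, then $|f(z)|\le\alpha^{w}\beta^{1-w}$. Here $w$ is the harmonic measure of $I$ at $z$.

In a disc of growing radius, $w\to1$ locally uniformly. This has the following consequence for entire $f_j$ and $t_j\to\infty$. Suppose $\log\max_I|f_j|\le(\alpha+o(1))t_j$, and $\log\|f_j\|_r\le(\beta+o(1))t_j$ for every fixed $r$, with $\beta$ independent of $r$. Then
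$$\log\|f_j\|_r\le(\alpha+o(1))t_j\quad\text{for every fixed }r. \tag{2}$$

**(F5)** If $f=\sum a_mz^m$ has real coefficients and is holomorphic on $|z|\le r$, then for $m\ge1$,
$$|a_m|r^m\le m\Big(a_1r+\frac4\pi\int_0^\pi(\Im f(re^{i\phi}))_-\sin\phi\,d\phi\Big).$$
This follows from the Fourier sine formula and $|\sin m\phi|\le m\sin\phi$.

### 2.2 Identifying the variance from the marginal distribution

Put $b=BL$. Let $G,H\in\mathcal P(b)$, the set of distributions on $[-b,b]$, and let $\theta=1-h\in[L^{-2},1]$. Call $(G,H,h)$ an *$\varepsilon$-collision* if
$$d_K(G*F,\ H*F_\theta)\le\varepsilon,$$
where $d_K$ is the Kolmogorov distance and $F_\theta$ is the law of $\theta\xi$. Let $\omega(\varepsilon)$ be the supremum of $h$ over all $\varepsilon$-collisions. Throughout,
$$\ell=\log(1/\varepsilon),\qquad \Delta(z)=M_G(z)M(z)-M_H(z)M(\theta z).$$

Comparing the two distribution functions at $x-b$ gives
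$$P\{x<\xi\le(x-2b)/\theta\}\le\varepsilon, \tag{3}$$
and likewise for $-\xi$. If $h$ stays away from zero as $\varepsilon\to0$, then (3) forces both tails of $F$ to vanish. Hence $\omega(\varepsilon)\to0$ whenever $F$ has unbounded support.

If $M$ is entire, integrate by parts and bound the difference of distribution functions by the geometric mean of $\varepsilon$ and the tail probabilities. This gives
$$\|\Delta\|_R\le C_R\sqrt\varepsilon. \tag{4}$$

The main difficulty is that an arbitrary $F$ need not have any moments. The first proposition shows that a hard noise automatically has very light tails, even if it is hard only along a sparse sequence of sample sizes.

**Proposition 1.** *Suppose that for some $A$ there are $\varepsilon$-collisions with $h\ge\ell^{-A}$ along a sequence $\varepsilon\to0$. Then $M$ is entire and $\log M(x)\le Ce^{C|x|}$ on $\mathbb R$.*

The proof is in Appendix A.1. Once $M$ is entire, its zeros reveal the scale unless the prior can reproduce all of them.

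**Proposition 2.** *Suppose $F$ has unbounded support, $M$ is entire, and no $H\in\mathcal P(b)$ makes $M_H/M$ entire. Then there are $C,R,\kappa$ such that $h^\kappa\le C\|\Delta\|_R$ for all $(G,H,h)$. If no $M_H$ with $H\in\mathcal P(b)$ vanishes at every zero of $M$, one can take $\kappa=1$.*

*Proof.* As $z$ ranges over the zeros of $M$, the weakly open sets $\{H:\operatorname{ord}_zM_H<\operatorname{ord}_zM\}$ cover the compact set $\mathcal P(b)$. Choose a finite subcover, and let $\kappa$ be twice the largest multiplicity involved. For the second claim use the sets $\{H:M_H(z)\ne0\}$ and $\kappa=1$.

If the conclusion fails, there are triples with $\|\Delta_j\|_j=o(h_j^\kappa)$. Pass to a convergent subsequence, with $H_j\to H$. The limit is a $0$-collision, so $h_j\to0$. At one of the chosen zeros $z_0$, the orders $p$ of $M_H$ and $q$ of $M$ satisfy $p<q$.

Put $w=z-z_0$ and $\delta=z_0(1/\theta_j-1)$, so that $|\delta|\asymp h_j$. By Hurwitz's theorem, on a fixed small disc,
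$$M_{H_j}(z)M(\theta_jz)=U_j(w)\,\pi_j(w)(w-\delta)^q,$$
where $\pi_j$ is monic of degree $p$ and $1/U_j$ is holomorphic and uniformly bounded. Since $w^q$ divides $M_{G_j}M$, the coefficients of $\pi_j(w)(w-\delta)^q$ of order below $q$ are $o(h_j^\kappa)$.

In the second claim $p=0$, and the coefficient of $w^{q-1}$ is $-q\delta$, a contradiction. In general, substitute $w=\delta v$. The coefficients of $\delta^{-p}\pi_j(\delta v)(v-1)^q$ of order below $q$ then tend to zero. This remains true after multiplying by the power series of $(v-1)^{-q}$. But the coefficient of $v^p$ in $\delta^{-p}\pi_j(\delta v)$ is one. □

If the zeros can be reproduced, the scale must be read from the zero-free part of $M$. That part is either Gaussian or grows very quickly.

**Proposition 3.** *Suppose $M$ is entire, $\log M(x)\le Ce^{\tau|x|}$ for some $\tau>0$, and $M_P/M$ is entire for some compactly supported $P$. Then $M=e^g\psi$, where $g(0)=0$, $\psi$ has exponential type, and $\|g\|_r\le C'e^{2\tau r}$. The factorization does not depend on $\tau$. If $F$ is in class (c), then $\|g\|_r\ge e^{cr}$ for all large $r$.*

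The proof is in Appendix A.2. The next result converts the growth of $g$ into a rate.

**Proposition 4.** *Suppose $M=e^g\psi$, where $g$ and $\psi$ have exponential type and $g(0)=0$. Then for small $\varepsilon$,*
$$\omega(\varepsilon)\,\|g\|_r\le Cr\qquad\text{with } r=c\,\ell/\log\ell .$$

*Proof.* Put $A_1=M_G\psi$, $A_2=M_H\psi(\theta\,\cdot)$ and $q=g-g(\theta\,\cdot)$. Let $\tilde\Delta=e^qA_1-A_2=e^{-g(\theta\cdot)}\Delta$, and define
$$W=A_1A_2'-A_1'A_2-q'A_1A_2=(A_1'+q'A_1)\tilde\Delta-A_1\tilde\Delta'.$$
The first expression gives $|W(z)|\le Ce^{C|z|}$. The second, with (4), gives $\|W\|_1\le C\sqrt\varepsilon$. The three circles theorem with radii $1,r,2r$ yields
$$\log\|W\|_r\le Cr-\frac{\ell\log2}{2\log(2r)}.$$

Take $r=c\ell/\log\ell$ with $c$ small. By (F2) applied to $A_1A_2$, there is a circle of radius $r'\in[r/2,r]$ on which $|\log|A_i||\le Cr$ and $|W|\le|A_1A_2|$. On this circle $|q'-A_2'/A_2+A_1'/A_1|\le1$. Integrating along it shows that $\Re q$ oscillates by at most $Cr$.

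The Taylor coefficients of $q$ therefore satisfy $|q_m|(r/2)^m\le Cr$. Since $|q_m|=(1-\theta^m)|g_m|\ge h|g_m|$, we obtain $h\|g\|_{r/4}\le Cr$. Renaming $c$ completes the proof. □

### 2.3 Methodology

Let $\hat F_n$ be the empirical distribution of the data, and define
$$(\hat G,\hat\sigma)\in\operatorname*{argmin}_{G\in\mathcal P(B),\ s\in[L^{-1},L]}d_K(\hat F_n,\ G*F_s). \tag{5}$$
A measurable minimizer exists by compactness and lower semicontinuity.

Let $G_\mu$ be the empirical distribution of the means, so that $E\hat F_n=G_\mu*F_\sigma$. Put $\varepsilon_n=C\sqrt{\log n/n}$. By symmetrization and the bounded differences inequality, $d_K(\hat F_n,G_\mu*F_\sigma)\le\varepsilon_n/2$ with probability at least $1-1/n$. On this event, rescaling the true and fitted models by $\sigma\vee\hat\sigma$ produces an $\varepsilon_n$-collision with $h=|\hat\sigma-\sigma|/(\sigma\vee\hat\sigma)$. Hence
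$$\sup_{\Theta(B)}E|\hat\sigma^2-\sigma^2|^2\lesssim\omega(\varepsilon_n)^2+1/n. \tag{6}$$

*Proof of the upper bounds in Theorem 1.* Case (a) is trivial. In case (b), Proposition 4 with $g=az^2/2$ gives $\omega(\varepsilon)\lesssim\log\ell/\ell$, and (6) applies.

In case (c), suppose $\omega(\varepsilon)$ is not $O(\ell^{-A})$. By Proposition 1, $M$ is entire and $\log M(x)\le Ce^{C|x|}$. If no compactly supported $P$ makes $M_P/M$ entire, then Proposition 2 and (4) give $\omega(\varepsilon)\lesssim\varepsilon^c$. Otherwise Propositions 3 and 4 give $\omega(\varepsilon)\lesssim e^{-c\ell/\log\ell}$. Both conclusions contradict the supposition, so (6) proves the claim. □

## 3 Lower bound

We use Le Cam's two point method. Under one hypothesis $\mu_i\overset{iid}\sim G$ and $\sigma=1$. Under the other $\mu_i\overset{iid}\sim H$ and $\sigma=\theta$. If $G,H\in\mathcal P(B)$ and $d_{TV}(G*F,H*F_\theta)\le1/(2n)$, then $R_n\gtrsim h^2$.

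For bounded noise take $\theta=1/L$, $G=F_\theta$ and $H=F$. The two marginals coincide, which proves Theorem 1(a). For unbounded noise we match moments.

**Lemma 1.** *Let $M=e^g\psi$, where $g$ is entire, $\psi$ has exponential type, and $\Re g(it)\le-at^2/2$ for some $a>0$. Suppose that for all large $k$ there are $G,H\in\mathcal P(B)$ and $h=h_k\to0$ such that $\Delta$ vanishes to order at least $k$ at zero and $\|g-g(\theta\,\cdot)\|_k\le Ck$. Then $R_n\gtrsim h_k^2$ for $k=\lceil C'\log n/\log\log n\rceil$.*

*Proof.* With $\tilde\Delta$ as in Proposition 4, we have $\|\tilde\Delta\|_k\le C^k$. Schwarz's lemma gives $|\Delta(it)|\le e^{-ct^2}(C|t|/k)^k$ for $|t|\le k$. For $|t|>k$ we have $|\Delta(it)|\le Ce^{-ct^2}$. By Fourier inversion, the two marginal densities differ everywhere by at most $\delta=(C/\sqrt k)^k$. Their first absolute moments are bounded, so
$$d_{TV}\lesssim\inf_T(T\delta+1/T)\lesssim\sqrt\delta .$$
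This is at most $1/(2n)$ when $C'$ is large. □

For Gaussian noise, [8] obtains the priors by quadrature. For general Gaussian type, the priors must also compensate for the motion of the zeros of $\psi$, which may be infinitely many, while remaining positive measures. Appendix B constructs such priors.

**Proposition 5.** *If $F$ has Gaussian type, there are $B_0,c>0$ such that for all large $k$ and $h=c/k$, some $G,H\in\mathcal P(B_0)$ make $\Delta$ vanish to order at least $k$ at zero.*

Lemma 1 with $g=az^2/2$ now completes the proof of Theorem 1(b).

## 4 Faster rates

*Proof of Theorem 2(i).* For $x,u\ge0$ we have $xu\le Au\log(1+u)+xe^{x/A}$. Hence $\log M(x)\le C_\tau e^{\tau|x|}$ for every $\tau>0$. The two bounds on $g$ in Proposition 3 would then be incompatible, so no compactly supported $P$ makes $M_P/M$ entire. Thus Proposition 2 applies. If all multiplicities are at most $q$, it applies with $\kappa=1$, because an $M_H$ vanishing at every zero would make $M_H^q/M$ entire.

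Let $\hat M(z)=n^{-1}\sum_ie^{zX_i}$, and replace the criterion in (5) by $\|\hat M-M_GM(s\,\cdot)\|_{LR}$, with $R$ from Proposition 2. Rescaling as before gives $|\hat\sigma-\sigma|^\kappa\lesssim\|\hat M-E\hat M\|_{LR}$. Cauchy's formula on the circle of radius $2LR$ gives $E\|\hat M-E\hat M\|_{LR}^2\lesssim1/n$. Therefore $R_n\lesssim n^{-1/\kappa}$. □

*Proof of Theorem 2(ii).* By (6), it suffices to rule out collisions with $\varepsilon\to0$ and $h\ge\varepsilon^{1-2\eta}$, for each small $\eta>0$. Along such a sequence $h\to0$. Fix a compact segment $I\subset i(0,t_0)$ which avoids the discrete set and the zeros of $M$.

Convolving $\Delta(it)$ with a smooth compactly supported kernel of bandwidth $s$ gives $O(\varepsilon/s)$ on $I$, by integration by parts. If the kernel has order $m$, the bias on $I$ is $O(s^m)$. Taking $m$ large gives $|\Delta|\lesssim\varepsilon^{1-\eta}$ on $I$. With $D=(M_G-M_H)/h$,
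$$\frac{\Delta(z)}h=D(z)M(z)+M_H(z)\frac{M(z)-M(\theta z)}h. \tag{7}$$
So $D$ is bounded on $I$. Since $|D(z)|\le2e^{\ell+b|z|}$, (2) gives $|D|\le e^{o(\ell)}$ on compact sets.

Continue $M$ through a finite chain of discs which starts at $I$ and covers a large circle centered at $0$. On slightly smaller discs, the right side of (7) is holomorphic and at most $e^{o(\ell)}$. It is $O(e^{-\eta\ell})$ on $I$, so by (F4) it tends to zero along the whole chain. Thus $DM$ is bounded along the chain. Applying the maximum principle around the isolated zeros of $M$ shows that $D$ is bounded on the large circle, and hence inside it.

Along a subsequence, $D$ therefore converges to an entire $D_\infty$ with $D_\infty(0)=0$, and $H\to H_\infty$. By (7),
$$M'/M=-D_\infty/(zM_{H_\infty})\quad\text{on } I,$$
and the identity extends to $i(0,t_0)$. The right side is real on $\mathbb R$ and holomorphic on $|\Im z|<1/b$, since $\Re M_{H_\infty}>0$ there. Integrating it from $0$ extends $M$ to this strip. By (F3) all exponential moments are finite, a contradiction. □

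*Proof of Theorem 2(iii).* Here $\psi=1$ and $g=z^2/2+e^z-1$. Proposition 4 and (6) give the upper bound on $R_n$.

For the lower bound, let $G$ be uniform on $[-B,B]$. The Taylor coefficients of $q=g-g(\theta\,\cdot)$ are nonnegative and dominated by those of $2hze^z$. For $m\le k$ and $h\le2^{-k-2}$, the $m$th derivative of $e^q-1$ at zero is therefore at most
$$\sum_{j\ge1}(2h)^j\binom mj j^{m-j}\le2^k\sum_{j\ge1}(2^{k+1}h)^j\le4^{k+1}h .$$
Hence the first $k$ derivatives of $M_Ge^q$ and $M_G$ at zero differ by at most $C^kh$.

By Legendre expansion, these differences are the moments on $[-B,B]$ of a polynomial with integral zero and supremum at most $C^kh$. Take $h=C_0^{-k}$ with $C_0$ large. Adding the polynomial to the density of $G$ gives a distribution $H$ with $M_H=M_Ge^q+O(z^{k+1})$. Also $\|q\|_k\le1$. Lemma 1 gives $R_n\gtrsim C_0^{-2k}$. □

## A Upper bound

### A.1 Proof of Proposition 1

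Each collision yields a holomorphic surrogate $\Lambda$ for $\log M$. We show that the positivity of $F$ makes these surrogates a normal family. All statements are for sufficiently small $\varepsilon$ in the sequence, and constants may depend on $A$.

**Step 1: The surrogate.** Put $T=\varepsilon^{-1/2}$ and $T'=(T+2b)/\theta$. Since $hT\ge6b$, two applications of (3) on each side give $P(T<|\xi|\le T')\le4\varepsilon$. For $|\mu|,|\mu'|\le b$, both $\mu+\xi$ and $\mu'+\theta\xi$ lie in $[-T-b,T+b]$ when $|\xi|\le T$, and both lie outside it when $|\xi|>T'$.

Let $\tilde M$ be the transform of $\xi$ conditioned on $|\xi|\le T$. Integration by parts over that interval gives
$$|M_G(it)\tilde M(it)-M_H(it)\tilde M(i\theta t)|\le C\sqrt\varepsilon,\qquad|t|\le1. \tag{8}$$

Choose $0<y_1\le1\wedge b^{-1}$ such that $|M-1|\le1/4$ on $J=i[-y_1,y_1]$. On the strip $|y|\le y_1$ we have $\Re M_G(z)\ge M_G(x)/2$, and likewise for $H$. So $\rho=\log M_H-\log M_G$ is holomorphic there, with $\rho(0)=0$ and $|\rho'|\le4b$. Define
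$$\Lambda(z)=\sum_{m\ge0}\rho(\theta^mz).$$
Then $\Lambda$ is real on $\mathbb R$, $\Lambda(z)-\Lambda(\theta z)=\rho(z)$, and $|\Lambda'|\le4b\ell^A$.

By (8), $\log\tilde M(z)-\log\tilde M(\theta z)=\rho(z)+O(\sqrt\varepsilon)$ on $J$. Sum this over $N=\lceil\ell/h\rceil$ successive dilations. Since $\theta^N\le\varepsilon$, the remainders satisfy $|\log\tilde M(\theta^Nz)|\le CT\varepsilon$ and $|\Lambda(\theta^Nz)|\le C\ell^A\varepsilon$. Consequently,
$$|e^\Lambda-\tilde M|\le\varepsilon^{1/3}\quad\text{and}\quad|\Lambda|\le1\quad\text{on }J. \tag{9}$$

**Step 2: Positivity propagates along the strip.** Let $x_0$ be the largest number not exceeding $c_1\log\ell$ such that $|\Lambda|\le\ell^{1/4}$ on $[-x_0,x_0]$. The constant $c_1\le1$ is chosen below.

On the part of the strip where $|x|\le1+\log\ell$, we have $|\Lambda|\le\ell^{A+1}$. By (F4) and (9), $|\Lambda|\le\ell^{1/4}$ on a fixed disc about $0$, so $x_0\ge c$. Each point of $[-x_0,x_0]$ is then an endpoint of a subsegment of fixed length. A second use of (F4) gives a constant $y_2\le x_0\wedge y_1$, independent of $c_1$, such that
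$$|\Lambda|\le\sqrt\ell\quad\text{on }\ \mathcal R=\{|x|\le x_0,\ |y|\le y_2\}.$$

Let $\Omega=\frac12\mathcal R$ and $I=\Omega\cap i\mathbb R$. Comparison with $\cos(\pi y/y_2)\sinh(\pi(x_0/2-|x|)/y_2)$ shows that the harmonic measure of $I$ is at least $ce^{-Cx_0}$ on $\frac14\mathcal R$. For small $c_1$ this exceeds $\ell^{-1/4}$.

Put $\eta=\exp(-\ell^{3/4}/9)$. For $z\in\frac14\mathcal R$ and $f$ continuous on $\Omega$ and holomorphic inside,
$$|f(z)|\le\varepsilon^{-1/9}\max_I|f|+\eta\max_\Omega|f| .$$
Indeed, this is trivial if $\max_I|f|\ge\varepsilon^{1/9}\max_\Omega|f|$, and otherwise it follows from (F4). By the Hahn–Banach theorem there is a complex measure $\pi_z$ on $I$, of total variation at most $\varepsilon^{-1/9}$, such that $|f(z)-\int f\,d\pi_z|\le\eta\max_\Omega|f|$ for all such $f$.

Apply this to $\mathcal K(z,w)=e^{\Lambda(z+\bar w)}$, first in $z$ and then, after conjugation, in $w$. The intermediate function $\int\mathcal K(s,w)\pi_z(ds)$ is bounded on $\Omega$ by $(1+\eta)e^{\sqrt\ell}$. Using (9), for $z,w\in\frac14\mathcal R$,
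$$\Big|\mathcal K(z,w)-\iint\tilde M(s+\bar t)\,\pi_z(ds)\,\overline{\pi_w}(dt)\Big|\le3\eta e^{\sqrt\ell}+\varepsilon^{1/9}\le e^{-\ell^{2/3}}.$$
The double integral is a positive semidefinite kernel in $(z,w)$. Apply the Cauchy–Schwarz inequality to it at the points $(x\pm iy)/2$, and use $e^{\Lambda(x)}\ge e^{-\ell^{1/4}}$. With $u=\Re\Lambda$, this gives
$$u(x+iy)\le u(x)+e^{-\sqrt\ell}\quad\text{on }\tfrac12\mathcal R. \tag{10}$$

**Step 3: Reflection.** Put $y_0=c_2x_0/\log\ell$, with $c_2$ small. For $0<y\le y_0$ consider the harmonic function
$$v(x,s)=u(x+i(y-s))-u(x+i(y+s)) \tag{11}$$
on $|x|\le x_0/2$, $0\le s\le y$. It vanishes at $s=0$, is at least $-e^{-\sqrt\ell}$ at $s=y$ by (10), and satisfies $|v|\le C\ell^As$. By the minimum principle,
$$v(x,s)+e^{-\sqrt\ell}\,\frac sy+C\ell^Ay\,\frac{\sin(s/y)\cosh(x/y)}{\cosh(x_0/2y)}\ge0 .$$
Differentiating at $s=0$ gives, for $|x|\le x_0/4$,
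$$2\Im\Lambda'(x+iy)\ge-e^{-\sqrt\ell}/y-C\ell^Ae^{-x_0/(4y)}.$$
For $y\le\ell^{-A-1}$ use instead the Cauchy estimate $|\Im\Lambda'|\le C\ell^Ay$. If $c_2$ is small, it follows that $\Im\Lambda'\ge-1$ for $|x|\le x_0/4$ and $0\le y\le y_0$.

Apply (F5) to $\Lambda'(x+\cdot)$ with radius $y_0$. For $|x|\le x_0/8$ and $|\zeta|\le y_0/2$ we get
$$|\Lambda''(x+\zeta)|\le C\big(|\Lambda''(x)|+1/y_0\big). \tag{12}$$
In particular, for $0<y\le y_0/4$,
$$\Lambda(iy)=iy\Lambda'(0)-\tfrac12y^2\Lambda''(0)+O\big((|\Lambda''(0)|+1/y_0)\,y^3/y_0\big).$$
Take $y$ to be a small multiple of $y_0$ and use $|\Lambda(iy)|\le1$. The real part gives $|\Lambda''(0)|\le C/y_0^2$, and then the imaginary part gives $|\Lambda'(0)|\le C/y_0$. Iterating (12) in steps of $y_0/2$ yields
$$|\Lambda'(z)|\le Cy_0^{-1}e^{C|x|/y_0},\qquad|x|\le x_0/8,\ |y|\le y_0/2. \tag{13}$$

**Step 4: The width $y_0$ does not shrink.** Suppose $x_0=o(\log\ell)$ along a subsequence. By maximality, $|\Lambda|=\ell^{1/4}$ at one of the points $\pm x_0$.

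Since $1/y_0\le C\log\ell$, (13) gives $|\Lambda'(x)|\le\ell^{1/8}$ for $|x|\le c_3x_0$, where $c_3$ is a small constant. Hence $|\rho|\le hx_0\ell^{1/8}$ on that interval. Put $D=(M_H-M_G)/h$. On $[-x_0,x_0]$, the quantities $|\rho|$ and $h|D|$ agree up to a factor $e^{bx_0}=\ell^{o(1)}$.

Thus the entire function $D(x_0z)$ is at most $\ell^{1/8+o(1)}$ on $[-c_3,c_3]$. It is at most $2\ell^Ae^{bx_0|z|}=\ell^{A+o(1)}$ on every fixed disc. By (2) and Schwarz's lemma, $|D(z)|\le\ell^{1/8+o(1)}|z|/x_0$ for $|z|\le x_0$. Therefore
$$|\Lambda(\pm x_0)|\le\ell^{1/8+o(1)}\,h\sum_{m\ge0}\theta^m=\ell^{1/8+o(1)},$$
a contradiction.

So $x_0\gtrsim\log\ell$ and $y_0\ge c$. By (13) and Montel's theorem, a subsequence of the $\Lambda$ converges on a fixed strip around $\mathbb R$ to a holomorphic $\Lambda_\infty$ with $|\Lambda_\infty(z)|\le Ce^{C|x|}$. By (9), $e^{\Lambda_\infty}=M$ on an imaginary segment around $0$. Fact (F3) completes the proof. □

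### A.2 Proof of Proposition 3

The function $M_P$ has $O(r)$ zeros in $|z|\le r$. After multiplication by an exponential, it is bounded in the right or in the left half-plane. The Blaschke condition therefore gives $\sum|\Re(1/z_j)|<\infty$ over its zeros. The zeros of $M$ form a subset invariant under conjugation, so by (F1) their genus one product $\psi$ has exponential type. Write $M=e^g\psi$, with $g$ real on $\mathbb R$ and $g(0)=0$, and put $u=\Re g$.

On $|z|=r$, Jensen's formula bounds the mean of $|\log|\psi||$ by $C(1+r)$. So the mean of $u_+$ is at most $Ce^{\tau r}$. Since $u$ has mean zero, the same holds for $|u|$. Hence $|g_m|r^m\le Ce^{\tau r}$ and $\|g\|_r\le C'e^{2\tau r}$.

We next show that
$$u(x+iy)\le u(x)+C(1+x^2+y^2). \tag{14}$$
The inequality $|M(\zeta)|\le M(\Re\zeta)$ gives
$$u(\zeta)\le u(\Re\zeta)+C(1+|\zeta|)-\log|\psi(\zeta)|.$$
Put $R=2|z|+2$ and average this over the circle $|\zeta-z|=\delta=e^{-C''R}$. For large $C''$, the bound on $g$ gives $u(\Re\zeta)\le u(x)+1$ on this circle.

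The mean of $\log|\psi|$ on $|\zeta-z|=R$ is at least $-CR$. This follows from the Poisson inequality at $0$, since $\psi(0)=1$ and $\log|\psi|\le CR$. By Jensen's formula, shrinking the radius to $\delta$ lowers the mean by at most $CR\log(R/\delta)\le CR^2$. This proves (14).

Suppose now that $\log^+\|g\|_{r_j}=o(r_j)$ for some $r_j\to\infty$. Fix $y>0$ and define $v$ by (11) on the strip $0\le s\le y$. By (14), the harmonic function
$$v(x,s)+C\,\frac sy\,(1+5y^2+x^2-s^2/3)$$
is nonnegative on both edges. It is at least $-e^{o(r_j)}$ at $x=\pm r_j/2$. Adding an arbitrarily small multiple of $\cosh(x/y)\cos(s/y)$ and applying the minimum principle shows that it is nonnegative throughout the strip.

Differentiating at $s=0$ gives $\Im g'(z)\ge-C(1+|z|^2)/y$ in the upper half-plane. By (F5), each coefficient $a_m$ of $g'$ satisfies $|a_m|r^m=O(r)$. Hence $g=az^2/2+a'z$.

Jensen's inequality $M(x)\ge e^{xE\xi}$ excludes $a<0$. If $a=0$, then $M$ has exponential type and $F$ has bounded support. If $a>0$, then $F$ has Gaussian type. In neither case is $F$ in class (c). □

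## B Lower bound: proof of Proposition 5

We may assume $P$ is nondegenerate, by convolving it with a uniform distribution. Write $M_P=\psi w$, where $w$ has exponential type by (F1). Define
$$\Psi(z)=\psi(\theta z)w(z).$$
Uniformly in $\theta\in[1/2,1]$ we have $|\Psi(z)|\le Ce^{C|z|}$. Both $\psi$ and $w$ are positive on $\mathbb R$ with product $M_P$, so also $\Psi(\lambda)\ge ce^{-C|\lambda|}$ for real $\lambda$.

Let $K=\log M_P$ on $\mathbb R$, with Legendre transform $K^*$. Let $V$ be the compactly supported log-concave distribution with density proportional to $e^{-K^*}$. Put $U=V*N(0,1/k)$ and, for a fixed integer $m\ge2$,
$$\Gamma_1=\Psi M_U^{5m},\qquad \Gamma_2=M_PM_U^{5m}e^{a(1-\theta^2)z^2/2}.$$
Then $\Gamma_1(z)M(z)=\Gamma_2(z)M(\theta z)$. It suffices to find $G,H\in\mathcal P(B_0)$ whose first $k$ moments are the derivatives of $\Gamma_1,\Gamma_2$ at zero.

Take $h=\eta/(Sk)$. The constants are chosen in the order $\eta$ (small), then $m$, $B_0$ and $S\ge1$ (large). In Steps 1 and 2, fix a real $\lambda$ with $|\lambda|\le Sk$. A subscript $\lambda$ on a distribution denotes its exponential tilt.

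**Step 1: A local scale.** The density of $V_\lambda$ is $e^{-I}/s$, where $I(u)=K^*(u)-\lambda u+K(\lambda)$ and $s=\int e^{-I}\le C$. The function $I$ is convex and nonnegative, and it vanishes at $u_0=K'(\lambda)$. We must have $I(u_0\pm es)\ge1$, since otherwise the integral would exceed $s$. Hence $I(u_0+t)\ge|t|/(es)-1$. By duality,
$$\kappa(r):=K(\lambda+r)-K(\lambda)-ru_0\le1\quad\text{for }|r|\le\varrho:=\min\{1/(es),\sqrt k\}.$$
Note that $\varrho\ge c$. Since the density of $V_\lambda$ is at most $1/s$,
$$\operatorname{Var}(U_\lambda)\ge s^2/12+1/k\ge c/\varrho^2. \tag{15}$$

Let $f(\zeta)=e^{-u_0\zeta}M_P(\lambda+\zeta)/M_P(\lambda)$. Then $\log|f(\zeta)|\le\kappa(\Re\zeta)\le C|\zeta|$. Schwarz's lemma gives
$$|f(\zeta)-1|\le(e+1)|\zeta/\varrho|^2,\qquad|\zeta|\le\varrho. \tag{16}$$
So the zeros $w_j$ of $f$ satisfy $|w_j|\ge\varrho/2$, and by Jensen's formula at most $Cr$ of them lie in $|\zeta|\le r$. With $\mathcal E(v)=(1-v)e^v$, Hadamard's theorem gives $f(\zeta)=\prod\mathcal E(\zeta/w_j)$.

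**Step 2: Moving the zeros.** In the same way,
$$\tilde f(\zeta):=e^{-\zeta\Psi'(\lambda)/\Psi(\lambda)}\,\frac{\Psi(\lambda+\zeta)}{\Psi(\lambda)}=\prod\mathcal E(\zeta/w_j'),$$
where $|w_j'-w_j|\le2\eta+2h|w_j|\le|w_j|/2$. We claim that for all real $y$,
$$|\tilde f(iy)-1|\le C(y/\varrho)^2e^{y^2/k}, \tag{17}$$
with $C$ independent of $m$, $B_0$ and $S$.

If $|y|\le|w_j|/4$, then
$$|\log\mathcal E(iy/w_j')-\log\mathcal E(iy/w_j)|\le Cy^2|w_j'-w_j|/|w_j|^3. \tag{18}$$
For $|y|\le\varrho/8$ this applies to every zero, and the sum is at most $Cy^2(\eta/\varrho^2+h/\varrho)\le C(y/\varrho)^2$. Together with (16), this proves (17) in that range.

For $|y|>\varrho/8$, put $R=8|y|$ and $\delta=2\eta+2hR$. By continuity we may assume $f(iy)\ne0$. By (18), the zeros with $|w_j|>R$ change $\log|f(iy)|$ by at most $C\delta$.

For the remaining zeros, the exponential factors together have modulus one, by conjugation symmetry. These zeros also satisfy
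$$\sum\log|w_j/w_j'|\le2\delta\sum|w_j|^{-1}\le C\delta\log(eR/\varrho).$$
Writing $t_j=|w_j-iy|\le2R$, we obtain
$$\log|\tilde f(iy)|\le\log|f(iy)|+\sum_{|w_j|\le R}\log(1+\delta/t_j)+C\delta\log(eR/\varrho).$$

The probability measure $\nu(dr)=\delta(r+\delta)^{-2}dr$ on $(0,\infty)$ satisfies $\int\log^+(r/t)\,\nu(dr)=\log(1+\delta/t)$. So the first two terms on the right equal $\int\Phi\,d\nu$, where
$$\Phi(r)=\log|f(iy)|+\sum_{|w_j|\le R}\log^+(r/t_j).$$
Jensen's formula centered at $iy$ gives $\Phi(r)\le\max\kappa(\pm r)$. This is at most $4r^2/\varrho^2$ for $r\le\varrho$ by (16), and at most $Cr$ in general. For $r>2R$, counting zeros gives $\Phi(r)\le CR(1+\log(r/2R))$. Integrating over the three ranges gives $\int\Phi\,d\nu\le C\delta\log(eR/\varrho)$.

Thus, for small $\eta$,
$$\log|\tilde f(iy)|\le C(\eta+h|y|)\log(8e|y|/\varrho)\le\log(8e|y|/\varrho)+y^2/k,$$
which proves (17).

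**Step 3: Positivity.** The function $\Gamma_1$ has Gaussian decay on vertical lines. Hence
$$\gamma(u)=\frac1{2\pi}\int e^{-(\lambda+iy)u}\,\Gamma_1(\lambda+iy)\,dy$$
is real and does not depend on $\lambda\in\mathbb R$. Choosing $\lambda=ku/(5m)$ gives
$$|\gamma(u)|\le\exp\{Ck(1+|u|)-cku^2\}, \tag{19}$$
with constants depending on $m$ but not on $B_0$ or $S$. In particular, $\Gamma_1$ is the Laplace transform of $\gamma$.

Now let $|u|\le B_0$ and let $\lambda$ minimize $\log\Gamma_1(\lambda)-\lambda u$. Since
$$\log\Gamma_1(\lambda)\ge5m\lambda^2/(2k)-C(1+|\lambda|), \tag{20}$$
we have $|\lambda|\le Sk$ when $S$ is large in terms of $m$ and $B_0$. At this stationary point,
$$\gamma(u)=e^{-\lambda u}\,\Gamma_1(\lambda)\cdot\frac1{2\pi}\int\tilde f(iy)\chi(y)\,dy,$$
where $\chi$ is the characteristic function of the centered version of $U_\lambda^{*5m}$.

Let $\varsigma$ be the standard deviation of $U_\lambda^{*m}$. By (15), $c\sqrt m/\varrho\le\varsigma\le C\sqrt m$. A log-concave density of variance one is bounded by $1$ and is at least $1/8$ at its mean [11, Lemma 5.5]. It is also unimodal, so its characteristic function is at most $2/|y|$ in modulus. Consequently,
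$$\frac1{2\pi}\int\chi\ge\frac1{8\sqrt5\,\varsigma},\qquad|\chi(y)|\le\min\Big(1,\frac2{\varsigma|y|}\Big)^4e^{-my^2/(2k)}.$$
By (17),
$$\int|\tilde f(iy)-1|\,|\chi(y)|\,dy\le\frac C{\varrho^2\varsigma^3}\le\frac C{m\varsigma},$$
with $C$ independent of $m$. Fixing $m$ large makes $\gamma$ positive on $[-B_0,B_0]$. By (20), also $\gamma\ge e^{-Ck}$ on $[-1,1]$, with $C$ independent of $B_0$ and $S$.

**Step 4: Compact support.** Let $p$ be a polynomial of degree at most $k$ which is nonnegative on $[-B_0,B_0]$. Legendre expansion gives $|p(u)|\le(C|u|)^k\int_{-1}^1p$ for $|u|\ge1$. By Step 3 and (19),
$$\int p\gamma\ge\Big(e^{-Ck}-\int_{|u|>B_0}(C|u|)^k|\gamma(u)|\,du\Big)\int_{-1}^1p\ \ge0$$
once $B_0$ is a large constant.

By Riesz's extension theorem, such a positive functional is integration against a positive measure on $[-B_0,B_0]$. Its mass is $\Gamma_1(0)=1$, and we take it to be $G$.

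Finally, $\Gamma_2$ is the transform of a bounded variable plus an independent Gaussian with variance of order $1/k$. Its density is positive, is at least $e^{-Ck}$ on $[-1,1]$, and satisfies (19). The same argument gives $H$. □

## C Notation

Unless stated otherwise, the positive constants $c,C$ may depend on $F,B,L$ and may change from line to line. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. A complex variable is written $z=x+iy$. The symbol $*$ denotes convolution, $\operatorname{ord}_zf$ is the order of vanishing of $f$ at $z$, and $t_\pm=\max(\pm t,0)$. The distance $d_K$ is the supremum distance between distribution functions, and $d_{TV}$ is the total variation distance. The statement that $M$ is entire means that all exponential moments of $F$ are finite.
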